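# Fluctuating availability must exceed a sharp amplitude to sustain coexistence in the oscillatory tragedy of the commons

Claude

*Autonomous unpublished manuscript*

**Abstract.** White noise in resource availability can stabilize coexistence in games that otherwise undergo an oscillatory tragedy of the commons. We determine how much more other fluctuations can achieve in an infinite well-mixed population. Availability may depend on time and on resource abundance, but not directly on strategy frequencies. For each bounded range of availability containing $[0,1]$, we give a criterion that holds at every selection intensity $s$ and is exact apart from a borderline case. On one side, no signal sustains coexistence from a set of initial states of positive area. On the other, a zero-mean periodic signal creates a locally attracting coexistence cycle. As $s\to0$, the smallest sufficient amplitude grows as $s^{-1/2}$ for birth-death updating and, for generic payoffs, as $s^{-2/3}$ for Fermi imitation. We obtain both constants. In the heteroclinic birth-death example of Chen, Guan, and Wu, availability confined to $[0,1]$ can sustain coexistence above $s_c\approx0.1108$ but not below it, and hence not at their value $s=0.1$.

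## I. Introduction

A shared resource can be ruined by its users [1], and feedback between the resource and the payoffs can make this ruin recurrent. In the oscillatory tragedy of the commons (o-TOC), trajectories approach a boundary heteroclinic cycle, and the population is almost always dominated by one strategy [2]. Mutation [3] and nonlinear imitation [4] can replace this cycle with an interior one. Control of the perceived environment [5] and periodic forcing of a related public goods game [6] have been studied numerically.

Environmental variability is another route to coexistence, known in ecology through the storage effect [7]. Wang et al. [8] showed that payoff noise of size $s^{-1/2}$ adds a deterministic term to birth-death dynamics, and they found no such effect for pairwise comparison. Chen, Guan, and Wu [9] applied this correction to the o-TOC and derived the Gaussian white-noise intensity $k_C$ at which the interior fixed point becomes locally stable. Their model allows availability to leave $[0,1]$, and they left colored noise for future work.

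Here we ask how far that threshold can be lowered by choosing a different fluctuation. We prove lower bounds that hold simultaneously for all distributions and temporal patterns within a given range, and we construct periodic signals that match them. The answer depends on one function, the smallest Jacobian trace that white noise can produce at each cooperator fraction. Temporal structure improves on this function by taking its convex envelope, and no further.

## II. Methods

### A. Replicator dynamics

The cooperator fraction $x$ drives the resource abundance $n$ through

$$\dot n=\varepsilon(1+\theta)\,n(1-n)(x-x^*),\qquad x^*=\frac1{1+\theta},\tag{1}$$

with $\varepsilon,\theta>0$. At availability $\tilde n$, the payoff matrix is $\tilde n\Pi_1+(1-\tilde n)\Pi_0$, where $\Pi_i$ has rows $(R_i,S_i)$ and $(T_i,P_i)$. Put $\alpha_i=R_i-T_i$ and $\beta_i=S_i-P_i$. Throughout, we assume the o-TOC conditions [2]

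$$\alpha_0,\beta_0>0>\alpha_1,\beta_1,\qquad M=\alpha_1\beta_0-\alpha_0\beta_1>0.\tag{2}$$

Define

$$\gamma(x)=(\alpha_0-\alpha_1)x+(\beta_0-\beta_1)(1-x),\qquad m(x)=\frac{\alpha_0x+\beta_0(1-x)}{\gamma(x)}.$$

The affine function $\gamma$ is defined on all of $\mathbb R$, and its extreme values on $[0,1]$ are $\gamma_+\ge\gamma_->0$. On $[0,1]$, the function $m$ is increasing and takes values in $(0,1)$. When $\tilde n=r$, the scaled payoff difference $y=s(\pi_C-\pi_D)$ satisfies

$$y=s\gamma(x)[m(x)-r],\qquad \gamma y_x-\gamma'y=sM.\tag{3}$$

Subscripts $x$ and $r$ denote partial derivatives.

For white noise of variance $k^2$, the model of Ref. [9] reads

$$\dot x=sx(1-x)\left[\gamma(m-n)+sk^2(\tfrac12-x)\gamma^2\right],$$

with $\gamma$ evaluated at $x$. At an interior fixed point, its Jacobian has trace

$$a=\frac{sx^*(1-x^*)}{\gamma(x^*)}\left[M-sk^2Q(x^*)\right],\qquad Q(x)=\gamma(x)^2\,\gamma(2x-\tfrac12).\tag{4}$$

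The criterion $G_{\rm stable}>0$ of Ref. [9] is equivalent to $Q(x^*)>0$, and then $sk_C^2=M/Q(x^*)$.

### B. Individual-based model and general signals

In birth-death updating with fitness $e^{s\pi}$, the parent is a cooperator with probability $p_C=xe^y/W$, where $W=1-x+xe^y$. The infinite-population drift is $p_C-x=x(1-x)U(x,r)$. We also treat Fermi pairwise comparison and the linear replicator rule:

$$U=\frac{e^y-1}{W}\ \ \text{(birth-death)},\qquad U=\tanh\frac y2\ \ \text{(Fermi)},\qquad U=y\ \ \text{(linear)}.\tag{5}$$

In each case $U$ is smooth, $U_r<0$, and $U=0$ exactly when $r=m(x)$.

A *signal* is a measurable rule $\tilde n=\Phi(t,n,\xi)$, where $\xi$ is an optional random variable redrawn at every elementary update. On each bounded time interval, we require $\Phi$ to be bounded and Lipschitz in $n$, uniformly in $t$ and $\xi$. The signal does not depend on $x$ or on the initial state. Temporally correlated noise is treated one realization at a time.

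In the coordinates $u=\ln[x/(1-x)]$ and $v=\ln[n/(1-n)]$, the dynamics are

$$\dot u=\mathbb E_\xi\,U(x,\tilde n),\qquad \dot v=\varepsilon(1+\theta)(x-x^*).\tag{6}$$

All our theorems concern Eq. (6). For birth-death updating, the signal $\tilde n=n+k\xi$ with equiprobable $\xi=\pm1$ reproduces the model of Ref. [9] to leading order when $k=O(s^{-1/2})$. Thus $k_C$ can also be read as an amplitude.

We say that a signal *sustains coexistence* if

$$\limsup_{t\to\infty}\frac{X(t)}t>0,\qquad X(t)=\int_0^tx(1-x)\,dt',$$

for a set of initial states of positive area. This requirement is much weaker than stability of a fixed point.

## III. Results and discussion

We state the general results first and then work out an example. Theorems 1–4 are proved in the Appendices.

### A. From fixed points to a general criterion

Fix a compact interval $J\supseteq[0,1]$ of permitted availabilities. Call a probability law $\mu$ on $J$ *balanced at $x$* if $\int U(x,r)\,d\mu(r)=0$, and define

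$$\psi_J(x)=\min_{\mu\text{ balanced at }x}\int U_x(x,r)\,d\mu(r),\qquad a_J(x)=x(1-x)\psi_J(x).\tag{7}$$

Thus $a_J(x)$ is the smallest trace that white noise with values in $J$ can produce at a fixed point with cooperator fraction $x$. The function $\psi_J$ is continuous, and the minimum is attained by a law with at most two atoms (Lemma 2).

**Theorem 1.** Take any rule in Eq. (5) and any $s,\varepsilon,\theta>0$. Let $\psi_0=\min_{[0,1]}\psi_J$.

(a) Suppose $\psi_0>0$. For every signal, and almost every initial state whose trajectory keeps $\tilde n\in J$,

$$\limsup_{t\to\infty}\frac{X(t)}{\ln t}\le\frac2{\psi_0}.\tag{8}$$

Suppose in addition that $\Phi$ takes values in $[0,1]$, and that $\mathbb E_\xi\Phi$ tends to $0$ as $n\to0$ and to $1$ as $n\to1$, uniformly in $t$. Then, for almost every initial state, both $x$ and $n$ have lower limit $0$ and upper limit $1$.

(b) Suppose $\psi_0<0$. There is a piecewise continuous periodic function $\zeta$, with mean zero and mean square less than $1$, such that $\tilde n=n+\zeta(t)$ produces a locally exponentially stable periodic orbit in $(0,1)^2$. Along this orbit and all nearby trajectories, $\tilde n$ stays in the interior of $J$.

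The signal in (b) can be clipped to $J$ without changing the dynamics near the orbit. Unlike Eq. (4), the criterion does not involve $\theta$.

The orbit in (b) may pass close to $x=0$ and $x=1$. To exclude this, fix a compact interval $I\subset(0,1)$ with $x^*$ in its interior, and let

$$A_{I,J}=\min\left\{\int a_J\,d\nu:\ \nu\text{ a probability law on }I\text{ with mean }x^*\right\}.\tag{9}$$

This is the lower convex envelope of $a_J$ on $I$, evaluated at $x^*$.

**Theorem 2.** Take any rule in Eq. (5) and any $s,\varepsilon,\theta>0$.

(a) Let $0<c<A_{I,J}$ and $0<\delta<1/2$. For every signal, the initial states whose trajectories satisfy $x\in I$, $n\in[\delta,1-\delta]$, and $\tilde n\in J$ throughout $[0,t]$ have area at most $Ce^{-ct}$. The constant $C$ is independent of the signal and of $t$.

(b) If $A_{I,J}<0$, some periodic signal $\tilde n=n+\zeta(t)$ produces a locally exponentially stable periodic orbit in $I\times(0,1)$, along which $\tilde n$ lies in the interior of $J$. For $J=[0,1]$, the function $\zeta$ can be chosen with mean zero.

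As $I$ shrinks to $x^*$, the quantity $A_{I,J}$ tends to $a_J(x^*)$. The best white noise is therefore optimal in the limit of tight confinement.

### B. Minimal amplitude under weak selection

Let $k_{\min}$ be the infimum of $\sup|\Phi-n|$ over all signals that sustain coexistence.

**Theorem 3.** Fix payoffs satisfying Eq. (2) and any $\varepsilon,\theta>0$. As $s\to0$,

$$k_{\min}\sim\left[\frac{2M}{s\,\gamma_+^2(3\gamma_+-\gamma_-)}\right]^{1/2}\qquad\text{(birth-death)},\tag{10}$$

$$k_{\min}\sim\left[\frac{24M}{s^2\,\gamma_+^3(\gamma_+-\gamma_-)}\right]^{1/3}\qquad\text{(Fermi, }\gamma_+>\gamma_-).\tag{11}$$

The same asymptotics hold if the signal must be $n+\zeta(t)$, with $\zeta$ periodic and of mean zero, and must produce a locally exponentially stable interior orbit. For the linear rule, and for the Fermi rule with $\gamma_+=\gamma_-$, no bounded signal sustains coexistence at any $s$.

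Equation (10) says that $sk_{\min}^2\to M/\max_{[0,1]}Q$. At any given $\theta$, the best signal thus attains the infimum of the threshold $k_C$ over all values of $\theta$. This holds even where $G_{\rm stable}<0$. For $\theta=1$,

$$\frac{k_C^2}{k_{\min}^2}\longrightarrow\frac{4\gamma_+^2(3\gamma_+-\gamma_-)}{(\gamma_++\gamma_-)^3}\in[1,12).$$

In this limit, no signal lowers the amplitude by a factor of $\sqrt{12}$, and there is no gain when $\gamma$ is constant. Variance behaves differently: $k_C^2$ diverges as $1/s$, whereas the intermittent signals of Theorem 1(b) have mean square below $1$.

Equation (11) shows that fluctuations can also sustain coexistence under pairwise comparison. The effect comes from the third moment and needs a larger amplitude than the scale $s^{-1/2}$ considered in Ref. [8].

### C. Colored noise

The same method applies to unbounded noise.

**Theorem 4.** Consider birth-death updating. Fix $K<\infty$ and $\kappa>0$ with $\kappa Q(x^*)<M$. There are $c,s_0>0$, depending only on the payoffs, $\theta$, $\kappa$, and $K$, with the following property. Let $z(t)$ be any stationary ergodic process with piecewise continuous paths, $\mathbb Ez^2=1$, and $\mathbb Ee^{|z|}\le K$. If $s<s_0$ and $\tilde n=n+\sqrt{\kappa/s}\,z(t)$, then almost surely, for almost every initial state,

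$$\liminf_{t\to\infty}\frac1t\int_0^t(x-x^*)^2\,dt'\ge c.$$

In particular, under weak selection, ergodic Gaussian noise at a fixed fraction below $k_C$ cannot hold the population arbitrarily close to $x^*$, whatever its correlation function.

### D. Heteroclinic cycle case

The heteroclinic example of Ref. [9] is

$$\Pi_0=\begin{bmatrix}5&1\\3&0\end{bmatrix},\qquad\Pi_1=\begin{bmatrix}3&0\\5&2\end{bmatrix},\tag{12}$$

for which $\gamma(x)=3+x$ and $M=2$. At $s=0.1$ and $\theta=1$, its threshold is $k_C\approx0.68$. Gaussian noise of this size around $n^*=3/7$ leaves $[0,1]$ in nearly half of the draws. We now show that leaving this range is necessary.

**Theorem 5.** Take the payoffs (12), birth-death updating, and any $\varepsilon,\theta>0$. Let $s_c\approx0.1108$ be the unique positive root of

$$\frac{s}{e^{2s}-1}=2\sinh2s.\tag{13}$$

For $J=[0,1]$, we have $\psi_0>0$ if $s<s_c$ and $\psi_0<0$ if $s>s_c$. Hence a signal with values in $[0,1]$ can sustain coexistence for $s>s_c$ and cannot for $s<s_c$.

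*Proof.* Here $y=s[1+x-r(3+x)]$ ranges from $-2s$ at $r=1$ to $s(1+x)$ at $r=0$, and $y_x=(y+2s)/(3+x)$. Put $B=1/(1-e^{-2s})>1$. From $U_x=[e^yy_x-(e^y-1)^2]/W^2$ we obtain

$$(B-x)U_x-U=\frac{e^y}{W^2}\,h(x,y),$$

$$h(x,y)=\frac{B-x}{3+x}(y+2s)-B(1-e^{-y})(e^y-e^{-2s}).$$

The function $h$ is concave in $y$ and vanishes at $y=-2s$. For $y\ge-2s$, it satisfies $h(x,y)\ge h(1,y)$. Moreover,

$$h(1,2s)=\frac{s}{e^{2s}-1}-2\sinh2s$$

decreases strictly from $1/2$ to $-\infty$ as $s$ increases.

If $s<s_c$, concavity gives $h(1,y)>0$ on $(-2s,2s]$. Hence $(B-x)U_x-U$ is positive for $r<1$ and zero for $r=1$. A balanced law cannot be concentrated at $r=1$, so $\psi_J(x)>0$ for all $x\in[0,1]$.

If $s>s_c$, the balanced law on $\{0,1\}$ gives $\psi_J(1)<0$. Theorem 1 completes the proof. ∎

### E. Mechanism and discussion

In the $(u,v)$ plane, the o-TOC is an escape to infinity. A signal that does not observe $x$ affects the expansion of area only through $U_x$. If $\psi_0>0$, area grows exponentially in $X(t)$, whatever the signal does. Bounded speeds allow only quadratic growth in $t$, which forces the logarithm in Eq. (8).

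Conversely, rapid switching can hold the population near any chosen $x$, where area changes at the rate $a_J(x)$. The resource constrains only the time average of $x$, which must equal $x^*$. Dividing the time among several positions produces the convex envelope (9).

The ingredients have classical sources. The lower bound is a time-dependent relative of the Bendixson–Dulac argument used in Refs. [3,4] and of the trace obstruction in vibrational control [10]. The multiplier in Lemma 2 plays the role of an auxiliary function for bounding time averages [11]. The construction uses chattering controls [12] and the rotation-number description of Hill's equation [13].

We do not settle the borderline cases $\psi_0=0$ and $A_{I,J}=0$. The constructed signals are designed for the game, their stability is local, and the resource may come close to depletion along the orbit. Finite populations and mutation are not covered.

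## IV. Conclusion

For an infinite population with o-TOC payoffs, the best white-noise trace determines what bounded fluctuations in availability can achieve, apart from borderline cases. Under weak selection and birth-death updating, temporal structure can lower a finite white-noise threshold in amplitude only by an explicit constant factor. For the heteroclinic example of Ref. [9] at $s=0.1$, no fluctuation that stays between the barren and abundant states sustains coexistence.

## Appendix A: Area growth and lower bounds

### 1. Two lemmas

Let $\phi_t$ be the time-$t$ map of Eq. (6), let $|\cdot|$ denote area in the $(u,v)$ plane, and put

$$\Lambda_t=\int_0^tx(1-x)\,\mathbb E_\xi U_x(x,\tilde n)\,dt'.$$

**Lemma 1.** For every measurable set $\Omega$,

$$\int_\Omega e^{\Lambda_t}\,du_0\,dv_0=|\phi_t(\Omega)|.\tag{A1}$$

*Proof.* The signal is independent of $u$, and $\dot v$ is independent of $v$. The integrand of $\Lambda_t$ is therefore the divergence of Eq. (6). For $\Phi$ smooth in $n$, Eq. (A1) is Liouville's formula.

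For Lipschitz $\Phi$, mollify in $n$. The flows and $\Lambda_t$ converge locally uniformly, and displacements are uniformly bounded. Thus $\int(f\circ\phi_t)e^{\Lambda_t}=\int f$ passes to the limit for continuous compactly supported $f$, which gives Eq. (A1). ∎

**Lemma 2.** The function $\psi_J$ is continuous on $[0,1]$, and the minimum in Eq. (7) is attained with at most two atoms. There is a constant $G$, independent of the signal, such that every trajectory with $\tilde n\in J$ on $[0,t]$ satisfies

$$\Lambda_t\ge\int_0^ta_J(x)\,dt'-G.\tag{A2}$$

*Proof.* Fix $x$ and take the convex hull of the compact curve $\{(U,U_x):r\in J\}$. Its lowest point on the vertical axis is $(0,\psi_J(x))$. The hull has points strictly on both sides of that axis, so it has a nonvertical supporting line from below at this point. Hence some $g\in\mathbb R$ satisfies

$$U_x+gU\ge\psi_J(x)\qquad\text{for all }r\in J.$$

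The lowest point is a convex combination of curve points on this line, and two of them suffice.

At the two endpoints of $J$, the function $U$ has opposite signs and is bounded away from zero uniformly in $x$. The inequality therefore forces $|g|\le G$ for a constant $G$. Averaging against an optimal law gives $\min_r(U_x+gU)\le\psi_J(x)$ for every $g$. Consequently

$$\psi_J(x)=\max_{|g|\le G}\,\min_{r\in J}\,(U_x+gU),$$

which is continuous in $x$.

Given $\eta>0$, the value of $g$ chosen at one point works up to an error $\eta$ in a neighborhood of that point. A partition of unity gives a continuous function $g(x)$ with $|g|\le G$ and $U_x+g(x)U\ge\psi_J(x)-\eta$. Multiply by $x(1-x)$, average over $\xi$, and integrate in time. Since $\left|\int_0^t g(x)\dot x\,dt'\right|\le G$, letting $\eta\to0$ proves Eq. (A2). ∎

### 2. Proof of Theorem 1(a)

Let $\Omega$ consist of the initial states in a bounded region of the $(u,v)$ plane whose trajectories keep $\tilde n\in J$. Their speeds are bounded, so $|\phi_t(\Omega)|\le C(1+t)^2$.

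Fix $\eta>0$. By Eq. (A1) and Markov's inequality, the subset of $\Omega$ on which $\Lambda_{2^j}>(2+\eta)\ln2^j$ has area $O(2^{-\eta j})$. By the Borel–Cantelli lemma and Eq. (A2), almost every state in $\Omega$ satisfies

$$\psi_0X(2^j)\le(2+\eta)\ln2^j+G$$

for all large $j$. Since $X$ is increasing and $\eta$ is arbitrary, Eq. (8) follows.

Now impose the additional hypothesis. Because $U$ is Lipschitz in $r$ on $[0,1]$ and $U(x,0)>0>U(x,1)$, there are $c,V>0$ such that $\dot u\ge c$ for $v\le-V$ and $\dot u\le-c$ for $v\ge V$. Consider a trajectory with $X(t)=o(t)$, and let $u^*$ correspond to $x^*$.

First, $x=x^*$ at arbitrarily late times. If $x>x^*$ eventually, then $X(t)=o(t)$ forces the time average of $x$ to tend to $1$. This gives $v\to\infty$ and then $u\to-\infty$, a contradiction. The case $x<x^*$ is symmetric.

Second, $v$ is unbounded. Each visit to $|u-u^*|\le1$ adds at least a fixed amount to $X$ during the next unit of time. There are therefore arbitrarily long intervals without such a visit. On these intervals, $\dot v$ has a fixed sign and is bounded away from zero.

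Third, suppose $v$ is unbounded above. Since $v$ is monotone between passages through $x^*$, there are passages with arbitrarily large $v$. After such a passage, $u$ falls at rate at least $c$ until $v$ returns to $V$, which takes an arbitrarily long time. At the return, $u$ is arbitrarily negative. It then stays below $u^*-1$ for an arbitrarily long time, so $v$ also becomes arbitrarily negative.

Symmetrically, if $v$ is unbounded below, then $u$ and $v$ are unbounded above. Both variables are therefore unbounded in both directions. ∎

### 3. Proof of Theorem 2(a)

A supporting line of the convex envelope gives $a_J(x)\ge A_{I,J}+\lambda(x-x^*)$ on $I$ for some $\lambda$. By Eqs. (6) and (A2), the trajectories in question satisfy

$$\Lambda_t\ge A_{I,J}\,t+\frac{\lambda\,[v(t)-v(0)]}{\varepsilon(1+\theta)}-G\ge ct-C'.$$

At time $t$ they lie in a fixed bounded rectangle. Equation (A1) then bounds the area of their initial states by $Ce^{-ct}$. The area in $(x,n)$ coordinates is smaller still. ∎

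## Appendix B: Construction of stable periodic orbits

### 1. Loops

A *loop* is a continuous piecewise linear path $x:[0,T]\to(0,1)$ with $x(0)=x(T)=x^*$ and time average $x^*$. We require that, on each closed linear piece, the equation $\dot x=x(1-x)U(x,r)$ has a solution $r(t)$ in the interior of $J$. This solution is unique because $U_r<0$. Write $\bar r$ for its time average, and put

$$\Lambda=\int_0^Tx(1-x)U_x(x,r)\,dt.$$

The permitted velocities at $x$ form an open interval containing zero. All sufficiently small velocities are permitted, uniformly on compact subsets of $(0,1)$.

**Lemma 3.** Take finitely many sites $x_i\in(0,1)$ and weights $p_i>0$ with $\sum p_i=1$ and $\sum p_ix_i=x^*$. Let $\mu_i$ be balanced at $x_i$ with at most two atoms. There are loops for which $\Lambda/T$ is arbitrarily close to

$$\sum_ip_i\,x_i(1-x_i)\int U_x(x_i,r)\,d\mu_i(r).$$

They stay arbitrarily close to the convex hull of the sites and spend a fraction of time arbitrarily close to $p_i$ near site $i$. They rest at that site if $\mu_i$ has one atom.

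*Proof.* A balanced law with one atom is concentrated at $m(x_i)$ and is realized by resting.

For two atoms, first move them slightly into the interior of $J$ and readjust the weights. They give velocities of opposite signs at $x_i$. Using these two constant velocities, repeat the zigzag

$$x_i\to x_i+\delta\to x_i-\delta\to x_i.$$

It is permitted for small $\delta$ and has mean exactly $x_i$. The fractions of time spent at the two velocities equal the weights of $\mu_i$, since both make the mean velocity vanish. As $\delta\to0$, the mean divergence therefore tends to $x_i(1-x_i)\int U_x\,d\mu_i$. A stay of any duration can be filled with complete zigzags and one rest shorter than a zigzag.

Start at $x^*$, visit the sites along fixed slow segments, and return to $x^*$. Stay at site $i$ for time $p_iL$. The connecting segments contribute a constant to $\int(x-x^*)\,dt$, which we cancel by a bounded change in one stay at a site other than $x^*$. If all sites equal $x^*$, no segments or corrections are needed. Letting $L\to\infty$ proves the lemma. ∎

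### 2. From area contraction to stability

An orbit with $\Lambda<0$ could still be a saddle. The next lemma removes this obstacle.

**Lemma 4.** Let $\ell$ be a loop with $\Lambda<0$. Some loop $\ell'$ is the $x$ component of a locally exponentially stable periodic orbit for a periodic signal $\tilde n=n+\zeta(t)$. The range of $\ell'$ lies in that of $\ell$, and $\ell'$ consists of copies of $\ell$ except for an arbitrarily small fraction of its duration. If $\ell$ has $\bar r\in(0,1)$, then $\zeta$ can be chosen with mean zero.

*Proof.* Given a loop and an initial value $v_0$, integrate the equation for $v$ and set $\zeta(t)=r(t)-n(t)$. The loop has mean $x^*$, so this gives a periodic solution of Eq. (6).

The mean of $n$ increases continuously and strictly from $0$ to 1 with $v_0$. If $\ell$ has $\bar r\in(0,1)$, we use, for each loop below, the unique $v_0$ that gives $\zeta$ mean zero. This value depends continuously on the loop. Otherwise we use $v_0=0$ throughout.

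Small deviations $(p,q)$ in $(u,v)$ obey

$$\dot p=a(t)p-b(t)q,\qquad\dot q=c(t)p,\tag{B1}$$

where

$$a=x(1-x)U_x,\qquad b=-n(1-n)U_r>0,\qquad c=\varepsilon(1+\theta)x(1-x)>0.$$

The product of the two Floquet multipliers is $e^\Lambda<1$. Nonreal multipliers thus have modulus $e^{\Lambda/2}<1$.

Let $\varphi\in\mathbb R$ be the polar angle of $(p,q)$. By Eq. (B1), it crosses multiples of $\pi/2$ only upward, and at positive speed. Its period map $F$ is an increasing homeomorphism commuting with translation by $\pi$. For such maps, the rotation number $\rho=\lim_jF^j(\varphi)/j$ exists, is independent of $\varphi$, and is continuous under uniform convergence of $F$ [14, Sec. 11.1]. A real eigenvector gives $F(\varphi)=\varphi+l\pi$ for an integer $l$, and hence $\rho=l\pi$. There are three cases.

*Case 1: $\rho\notin\pi\mathbb Z$.* The multipliers are nonreal, so we take $\ell'=\ell$.

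*Case 2: $\rho=0$.* Let $\omega$ be a real multiplier. Its eigensolution has a periodic angle, so $\omega>0$ and the solution never meets an axis. Normalize it so that $q>0$. If $p>0$, then $q$ increases and $\omega>1$, while $\dot p/p<a$ gives $\omega<e^\Lambda<1$. This is impossible. Hence $p<0$, the component $q$ decreases, and $\omega<1$. Again we take $\ell'=\ell$.

*Case 3: $\rho=l\pi$ with $l\ne0$.* We deform $\ell$ to the loop of zero duration. First replace $x(t)$ by $x(t/L)$, increasing $L$ from $1$ until every velocity used is permitted throughout the range of $\ell$. Then use

$$x^*+\lambda\left[x\!\left(\frac{t}{\lambda L}\right)-x^*\right],\qquad0\le t\le\lambda LT,$$

with $\lambda$ decreasing from $1$ to $0$. This second step preserves the velocities, and both steps preserve the mean $x^*$.

Call the resulting family $\ell_\sigma$, with $\ell_0$ of zero duration and $\ell_1=\ell$. Its durations and values of $\Lambda$ are bounded. Concatenate $j$ copies of $\ell$ with $\ell_\sigma$. For large $j$, every such loop has $\Lambda<0$, and its $\bar r$ is close to that of $\ell$.

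The period map depends continuously on $\sigma$. Its rotation number is $jl\pi$ at $\sigma=0$ and $(j+1)l\pi$ at $\sigma=1$. For some intermediate $\sigma$ it lies outside $\pi\mathbb Z$, and Case 1 applies.

In every case both multipliers lie inside the unit circle, which gives local exponential stability. ∎

### 3. Proofs of Theorems 1(b) and 2(b)

For Theorem 2(b), the minimum in Eq. (9) is attained with at most two sites. Move them slightly toward $x^*$ by a common factor, so that they lie in the interior of $I$ and the weighted average of $a_J$ remains negative. Lemma 3 gives a loop in the interior of $I$ with $\Lambda<0$, and Lemma 4 gives the stable orbit. If $J=[0,1]$, then $\bar r\in(0,1)$ automatically.

For Theorem 1(b), choose $x_0\in(0,1)$ with $a_J(x_0)<0$. Use an optimal law at $x_0$ with a small weight $p_0$, and rest at the two sites $\delta$ and $1-\delta$. For small $p_0$ and $\delta$, the two remaining weights can be chosen positive with overall mean $x^*$.

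During a rest, $r\in[m(0),m(1)]\subset(0,1)$, so

$$|r-n|\le\max\{m(1),\,1-m(0)\}<1.$$

At other times $r$ lies in the bounded interval $J$. Fix $p_0$ so small that resting for a fraction at least $1-3p_0$ of the time guarantees $\bar r\in(0,1)$ and a mean square of $r-n$ below $1$. Then choose $\delta$ so small that the sum in Lemma 3, which equals $p_0a_J(x_0)+O(\delta)$, is negative. Lemmas 3 and 4 give the required signal.

Along the orbit, $r(t)$ lies in a compact subset of the interior of $J$. By stability, nearby trajectories also keep $\tilde n$ in the interior of $J$. ∎

## Appendix C: Weak selection

### 1. Birth-death updating

Put $E(y)=e^y-1-y$. From $U_x=[e^yy_x-(e^y-1)^2]/W^2$, Eq. (3), and $\gamma(x)+\gamma'x=\gamma(2x)$, we obtain the exact identity

$$\gamma U_x-\gamma'U=\frac{e^y}{W^2}\left[sM-\gamma(2x)E(y)-\gamma(2x-1)E(-y)\right].$$

Since $|\ln(e^y/W^2)|\le|y|$, it follows that

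$$\gamma U_x-\gamma'U=sM-\gamma(2x-\tfrac12)\,y^2+O\!\left((s|y|+|y|^3)e^{2|y|}\right),\tag{C1}$$

uniformly in $x\in[0,1]$ and $y\in\mathbb R$.

To prove Theorem 3, we compare two ranges. A signal of amplitude at most $k$ has $\tilde n\in[-k,1+k]$. Conversely, the construction with $J=[1-k,k]$ has $|\zeta|\le k$. For either range, the possible values of $y$ contain $[-Y_-,Y_-]$ and are contained in $[-Y_+,Y_+]$, where $Y_\pm=s\gamma(x)(k\pm1)$.

Take $k=\sqrt{\kappa/s}$. Every balanced law has $0\le\int y^2\,d\mu\le Y_+^2$. The values $0$ and $Y_-^2$ are attained by balanced laws on $\{y=0\}$ and $\{y=\pm Y_-\}$. Thus, for either range,

$$\gamma(x)\psi_J(x)=s\left[M-\kappa\max\{Q(x),0\}\right]+O(s^{3/2}).$$

Both factors of $Q$ are largest at the endpoint where $\gamma=\gamma_+$, so $\max Q=\gamma_+^2(3\gamma_+-\gamma_-)/2$. For small $s$, Theorem 1(a) applies if $\kappa\max Q<M$, and Theorem 1(b) applies if $\kappa\max Q>M$. This proves Eq. (10).

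### 2. Fermi and linear rules

If $U=f(y)$, Eq. (3) gives

$$\gamma U_x-\gamma'U=sMf'(y)+\gamma'\,[yf'(y)-f(y)].$$

For the linear rule, or for $\gamma'=0$, the right side is positive. Then $\psi_0>0$ for every $J$, and Theorem 1(a) excludes every bounded signal.

For the Fermi rule with $\gamma'\ne0$, take $k=(\kappa/s^2)^{1/3}$. Then $y=O(s^{1/3})$ and

$$\gamma U_x-\gamma'U=\frac{sM}2-\frac{\gamma'y^3}{12}+O(s^{5/3}).$$

Balanced laws satisfy $\int y\,d\mu=O(s)$. For $|y|\le Y$,

$$y^3-\tfrac34Y^2y-\tfrac14Y^3=(y-Y)(y+Y/2)^2\le0.$$

Applying this to $\pm y$ gives $\left|\int y^3\,d\mu\right|\le Y_+^3/4+O(s^{5/3})$. The balanced laws on $\{Y_-,-Y_-/2\}$ and on its reflection attain $\pm Y_-^3/4+O(s^{5/3})$. Hence, for either range,

$$\gamma(x)\psi_J(x)=s\left[\frac M2-\frac{\kappa|\gamma'|\gamma(x)^3}{48}\right]+O(s^{5/3}).$$

Since $|\gamma'|=\gamma_+-\gamma_-$, Theorem 1 gives Eq. (11). This completes the proof of Theorem 3. ∎

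### 3. Proof of Theorem 4

Here $y=s\gamma(x)[m(x)-n]-\sqrt{s\kappa}\,\gamma(x)z$. For small $s$, Eq. (C1) becomes

$$\gamma U_x-\gamma'U=s\left[M-\kappa Q(x)z^2\right]+O(s^{3/2}e^{|z|}).\tag{C2}$$

By the ergodic theorem, the time averages of $z^2$, $(1+z^2)^2$, and $e^{|z|}$ converge almost surely to their expectations. Fix such a realization.

Since $|U|\le e^{|y|}\le Ce^{|z|}$, a bounded set has an image of area $O(t^2)$. By Eq. (A1), its subset with $\Lambda_j>4\ln j$ has area $O(j^{-2})$ at integer times $j$. The Borel–Cantelli lemma gives $\limsup_j\Lambda_j/j\le0$ for almost every initial state.

With $w(x)=x(1-x)/\gamma(x)$, we have

$$\Lambda_t=\ln\frac{\gamma(x(t))}{\gamma(x(0))}+\int_0^tw(x)\,(\gamma U_x-\gamma'U)\,dt'.$$

The functions $w$ and $wQ$ are Lipschitz on $[0,1]$. By Eq. (C2), the integrand divided by $s$ is therefore at least

$$w(x^*)\left[M-\kappa Q(x^*)z^2\right]-C(1+z^2)|x-x^*|-C\sqrt s\,e^{|z|}.$$

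Let $V$ be the lower limit in Theorem 4, which is unchanged if only integer times are used. Averaging over time and applying the Cauchy–Schwarz inequality gives

$$0\ge w(x^*)\left[M-\kappa Q(x^*)\right]-C'\sqrt V-C'\sqrt s,$$

where $C'$ depends only on the payoffs, $\kappa$, and $K$. The first term is positive. For all sufficiently small $s$, this bounds $V$ below by a positive constant. ∎

## References

[1] G. Hardin, Science **162**, 1243 (1968).

[2] J. S. Weitz, C. Eksin, K. Paarporn, S. P. Brown, and W. C. Ratcliff, Proc. Natl. Acad. Sci. USA **113**, E7518 (2016).

[3] L. Gong, W. Yao, J. Gao, and M. Cao, *Limit cycles analysis and control of evolutionary game dynamics with environmental feedback*, arXiv:2205.10734.

[4] Y. Liu, L. Cao, and B. Wu, *General non-linear imitation leads to limit cycles in eco-evolutionary dynamics*, arXiv:2210.10552.

[5] K. Paarporn et al., *Optimal control policies for evolutionary dynamics with environmental feedback*, arXiv:1803.06737.

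[6] Y. Jiang et al., *Nonlinear eco-evolutionary games with global environmental fluctuations and local environmental feedbacks*, arXiv:2212.06497.

[7] P. L. Chesson and R. R. Warner, Am. Nat. **117**, 923 (1981).

[8] G. Wang, Q. Su, L. Wang, and J. B. Plotkin, *Evolution of social behaviors in noisy environments*, arXiv:2510.05521.

[9] Y.-D. Chen, J.-Y. Guan, and Z.-X. Wu, *Fluctuating resource availability stabilizes coexistence beyond the oscillatory tragedy of the commons*, arXiv:2611.06156.

[10] S. M. Meerkov, IEEE Trans. Autom. Control **25**, 755 (1980).

[11] I. Tobasco, D. Goluskin, and C. R. Doering, Phys. Lett. A **382**, 382 (2018).

[12] J. Warga, *Optimal Control of Differential and Functional Equations* (Academic Press, 1972).

[13] R. Johnson and J. Moser, Commun. Math. Phys. **84**, 403 (1982).

[14] A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems* (Cambridge University Press, 1995).
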